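# Thompson Sampling under Bernoulli Mechanisms with a Vanishing Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits with local differential privacy (LDP) when the per-round budget $\epsilon_t$ decreases to zero. Learning is possible exactly when $\sum_t\epsilon_t^2=\infty$, and we find the optimal problem-dependent regret, with its constant, for every such schedule. We then analyze Beta-posterior Thompson Sampling, which is optimal for every fixed budget, under $\epsilon_t\sim\epsilon t^{-\alpha}$. If the best mean exceeds $1/2$, we compute its almost sure regret exponent, which ranges from the optimal value $2\alpha$ to values arbitrarily close to $1$. If the best mean is below $1/2$, we find the sharp threshold on the gap below which its regret is almost surely not sublinear.

## 1. Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses one of $N$ arms with unknown reward distributions. Its regret is the reward lost by not always choosing the best arm. In personalized services the rewards describe a person, such as a patient's daily response to a treatment, and the service may run for years with no planned end.

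Differential privacy (Dwork et al., 2006) limits what such feedback reveals. In its local version, the user randomizes each reward before the agent sees it. Jiang, Zhao and Li (2023) study this model when a single user owns all the arms. Their algorithm, TS-LDP-B, runs Thompson Sampling (TS) on one-bit privatized rewards. They assume a time-invariant mechanism, and they observe that their bound on the user's accumulated leakage grows linearly with the number of samples.

A user concerned about this would lower the budget as time passes. Since TS-LDP-B never reads the budget, it can be run unchanged. **Does it still find the best arm, and what is the least regret any agent can achieve?**

For a fixed budget and Bernoulli rewards, both answers are known. Gajane et al. (2018) extended the lower bound of Lai and Robbins (1985) and showed that TS attains it. Basu et al. (2019) and Ren et al. (2020) give further bounds. Other work lets part of the model vary. Gajane (2023) changes the rewards under a fixed budget, Resler and Mansour (2019) draw noise levels at random, and Ponte and Ferecatu (2026) use dynamic budgets to set exploration probabilities. It is also known that drift shared by all arms can mislead TS; see the experiments of Zimmert and Seldin (2021) and the examples of Qin and Russo (2022). To our knowledge, neither the optimal regret under a vanishing budget nor the exact behavior of TS under one has been determined.

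Our contributions are the following: 1) the optimal regret, with its constant, for every non-increasing schedule tending to zero; 2) the exact regret exponents of TS-LDP-B when the best mean is above $1/2$; 3) a sharp threshold for its almost sure failure when the best mean is below $1/2$.

## 2. Model Setup and Problem Formulation

There are $N\ge2$ arms with i.i.d. rewards in $[0,1]$. For the analysis we label them so that the means satisfy $\mu_1>\mu_2\ge\dots\ge\mu_N$, and we put $\Delta_i=\mu_1-\mu_i$. In round $t$ the agent selects an arm $I_t$. The user passes the reward through a mechanism $M_t$, and the agent sees only the output $Y_t$. The mechanism is $\epsilon_t$-LDP:
$$\Pr(M_t(r)\in B)\le e^{\epsilon_t}\Pr(M_t(r')\in B)\quad\text{for all } r,r',B.$$
The schedule $\epsilon_t>0$ is deterministic, public and non-increasing, and it tends to zero. The agent does not know the horizon.

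Let $n_i(T)$ count the pulls of arm $i$ in the first $T$ rounds. The regret is $\mathrm{Reg}(T)=\sum_i\Delta_in_i(T)$, and $R(T)=E\,\mathrm{Reg}(T)$. Define
$$w_t=2\tanh(\epsilon_t/2)\sim\epsilon_t,\qquad V_t=\sum_{s\le t}w_s^2,\qquad H_T=\sum_{t\le T}\frac1{V_t}.$$
The quantity $V_T$ measures accumulated leakage. Indeed, the Kullback–Leibler (KL) divergence between the transcripts of any two users is at most $\frac12\sum_{t\le T}\epsilon_t^2$ (Bun and Steinke, 2016).

## 3. LDP-based Bernoulli Mechanisms with Vanishing Budgets

A Bernoulli mechanism reports $Y_t=1$ with probability $p_t(r)$ when the reward is $r$. The linear and exponential probability functions of Jiang et al. are
$$p_t(r)=\tfrac12+\tfrac{w_t}2\left(r-\tfrac12\right),\qquad p_t(r)=\frac{e^{\epsilon_tr}}{e^{\epsilon_t}+1}.$$
Their quadratic function agrees with the linear one on Bernoulli rewards. In each of these three cases, the probability that arm $i$ reports $1$ in round $t$ is
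$$q_i(t)=\tfrac12+\tfrac{\epsilon_t}2\left(\mu_i-\tfrac12\right)+O(\epsilon_t^2).\tag{1}$$

> **Algorithm 1: TS-LDP-B (Jiang et al., 2023).**
> Let $S_i$ and $F_i$ count the ones and zeros reported by arm $i$. In each round, draw independent samples $\theta_i\sim\mathrm{Beta}(S_i+1,F_i+1)$ and play $\arg\max_i\theta_i$.

Our second algorithm uses the linear mechanism and weights each bit by its precision:
$$v_j(t)=\sum_{s\le t:\,I_s=j}w_s^2,\qquad \hat\mu_j(t)=\frac12+\frac1{v_j(t)}\sum_{s\le t:\,I_s=j}w_s(2Y_s-1).$$
Epoch $k$ consists of the rounds with $e^k\le V_t<e^{k+1}$. Let $f_k=k+\sqrt k$, and let $k_*$ be the least integer $k\ge3$ with $Nk^2e^{-k}\le1/2$.

> **Algorithm 2: weighted test and explore.**
> Choose any arm as leader, and play uniformly at random before epoch $k_*$. In each epoch $k\ge k_*$:
> 1. At the start of the epoch, test whether all $v_j\ge1$ and some arm $\ell$ satisfies $\hat\mu_\ell-\sqrt{2f_k/v_\ell}>\hat\mu_j+\sqrt{2f_k/v_j}$ for all $j\ne\ell$.
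> 2. If the test passes, make $\ell$ the leader and set $g_\ell=k^2$. For $j\ne\ell$, set $g_j=2(1+k^{-1/10})/(\hat\mu_\ell-\hat\mu_j)^2$, clipped to $[1,k^2]$.
> 3. If it fails, keep the leader and set every $g_j=k^2$.
> 4. In round $t$ of the epoch, play each non-leader $j$ with probability $g_j/V_t$, and play the leader otherwise.

**Remark 1.** Precision weighting is standard for heteroscedastic bandits (Kirschner and Krause, 2018). Exploring with a decaying probability follows Auer et al. (2002), and combining a test with estimated exploration rates follows Graves and Lai (1997). The epochs here give a bound for every individual round, which is what arbitrary schedules require.

## 4. Cumulative Regret Bounds

### 4.1 Problem-dependent regret bound for an arbitrary schedule

Call a policy *uniformly good* if $R(T)=O(H_TV_T^\delta)$ for every $\delta>0$ and every Bernoulli instance. For a constant budget this would be the usual condition of Lai and Robbins. The following theorem is proved in Appendix A.

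**Theorem 1.**

*(a) If $\sum_t\epsilon_t^2<\infty$, every policy has $\limsup_T R(T)/T>0$ on some Bernoulli instance.*

*(b) If $\sum_t\epsilon_t^2=\infty$, then on every instance Algorithm 2 satisfies $\limsup_tV_t\Pr(I_t=i)\le2/\Delta_i^2$ for all $i\ne1$. Consequently,*
$$\limsup_{T\to\infty}\frac{R(T)}{H_T}\le\sum_{i\ne1}\frac2{\Delta_i}.$$

*(c) If $\sum_t\epsilon_t^2=\infty$, then on every Bernoulli instance with $\mu_1<1$, every uniformly good policy satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{H_T}\ge\sum_{i\ne1}\frac2{\Delta_i}.$$

*Parts (a) and (c) hold even if the agent adaptively chooses an arbitrary $\epsilon_t$-LDP mechanism in each round.*

**Proof outline for Theorem 1:** A change of measure shows that arm $i$ needs weight about $2\log V_T/\Delta_i^2$ by time $T$. Playing it with probability $2/(\Delta_i^2V_t)$ supplies this weight. Summation by parts shows that a smaller regret constant cannot.

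**Remark:** For $\epsilon_t\sim\epsilon t^{-\alpha}$ with $0<\alpha<1/2$, the optimal regret is
$$\frac{1-2\alpha}{\alpha\epsilon^2}\,T^{2\alpha}\sum_{i\ne1}\frac1{\Delta_i}.$$
Substituting $\epsilon_T$ into the optimal fixed-budget bound would give order $T^{2\alpha}\log T$, which is too large. For $\alpha=1/2$ the optimal regret is $\frac{2T}{\epsilon^2\log T}\sum_{i\ne1}\Delta_i^{-1}$.

### 4.2 Problem-dependent regret of TS-LDP-B when $\mu_1>1/2$

For the rest of Section 4, assume (1) and $\epsilon_t\sim\epsilon t^{-\alpha}$ with $0<\alpha<1/2$. The behavior of TS-LDP-B is governed by
$$\rho_i=(1-\alpha)\,\frac{\mu_i-1/2}{\mu_1-1/2}.$$
The next theorem is proved in Appendices B and C.

**Theorem 2.** *Let $\mu_1>1/2$. Almost surely under TS-LDP-B, $n_1(T)/T\to1$, and for every $i\ne1$,*
$$\limsup_{T\to\infty}\frac{\log n_i(T)}{\log T}=\frac{\alpha}{1-\max\{\rho_i,1/2\}}.$$
*If $\mu_i>1/2$, the upper limit is a limit.*

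**Proof outline for Theorem 2:** Old reports carry a stronger signal than new ones. An arm pulled about $t^\beta$ times therefore has its signal inflated by the factor $\beta/(\beta-\alpha)$. It keeps being pulled until its inflated signal matches that of arm 1, which happens at $\beta=\alpha/(1-\rho_i)$. Posterior noise separately forces $\beta\ge2\alpha$.

**Remark:** TS-LDP-B has the optimal exponent $2\alpha$ exactly when $\rho_2\le1/2$. However small $\alpha$ is, its exponent tends to $1$ as $\mu_2\uparrow\mu_1$.

### 4.3 Problem-dependent regret of TS-LDP-B when $\mu_1<1/2$

In this case $\rho_2<1$ is equivalent to $\Delta_2<\alpha(1/2-\mu_2)$. The next theorem is proved in Appendices B and D.

**Theorem 3.** *Let $\mu_1<1/2$, and run TS-LDP-B.*

*(a) If $\Delta_2<\alpha(1/2-\mu_2)$, there is a constant $c>0$ such that $\limsup_T\mathrm{Reg}(T)/T\ge c$ almost surely. If also $N=2$, then $\liminf_Tn_1(T)/T=0$ almost surely.*

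*(b) If $\Delta_2>\alpha(1/2-\mu_2)$, then with positive probability $\limsup_T\log n_i(T)/\log T=2\alpha$ for all $i\ne1$.*

**Proof outline for Theorem 3:** The report probabilities now rise toward $1/2$, so old reports make an arm look worse. Below the threshold, new reports from arm 2 beat the historical average of arm 1. Each pull of arm 2 then tends to make the next one more likely. We show that, as long as arm 1 dominates, there are infinitely many times $t$ at which this feedback has probability bounded away from zero of displacing arm 1 until time $t^2$.

**Remark:** By Markov's inequality and Borel–Cantelli along $T=2^k$, these pathwise exponents are also lower bounds on $\limsup_T\log R(T)/\log T$.

## 5. Numerical Analysis

The table evaluates our formulas for the regret exponent; it does not report simulations. The first TS row uses the twenty-arm instance of Jiang et al., whose two best means are $0.9$ and $0.8$.

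| Policy and instance | $\alpha=0.05$ | $\alpha=0.1$ | $\alpha=0.2$ | $\alpha=0.4$ |
|---|---|---|---|---|
| Optimal (Theorem 1) | 0.100 | 0.200 | 0.400 | 0.800 |
| TS-LDP-B, twenty arms | 0.174 | 0.308 | 0.500 | 0.800 |
| TS-LDP-B, means $0.90,\,0.89$ | 0.678 | 0.816 | 0.909 | 0.964 |
| TS-LDP-B, means $0.05,\,0.03$ | 1 | 1 | 1 | 1 |

On the twenty-arm instance, TS-LDP-B loses a power of $T$ for every $\alpha<1/3$. The last row has means of the size of click rates, and Theorem 3(a) applies to it as soon as $\alpha>2/47$.

## 6. Conclusion and Future Work

We determined the optimal regret under a vanishing privacy budget. We also showed that any polynomial decay with $0<\alpha<1/2$ makes TS-LDP-B fail on an open set of instances. We have not proved that the probability in Theorem 3(b) is one, and we have not treated the boundary cases $\mu_1=1/2$ and $\rho_2=1$. It also remains open whether TS with the exact time-dependent likelihood attains the constant in Theorem 1.

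## References

- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- D. Basu, C. Dimitrakakis and A. Tossou. Differential privacy for multi-armed bandits: What is it and what is its cost? arXiv:1905.12298, 2019.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- P. Gajane. Local differential privacy for sequential decision making in a changing environment. arXiv:2301.00561, 2023.
- P. Gajane, T. Urvoy and E. Kaufmann. Corrupt bandits for preserving local privacy. *ALT*, 2018.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
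- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- B. Jiang, T. Zhao and M. Li. Thompson sampling under Bernoulli rewards with local differential privacy. arXiv:2307.00863, 2023.
- P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.
- J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- G. Ponte and A. Ferecatu. A privacy budgeting framework for online experimentation. arXiv:2608.19944, 2026.
- C. Qin and D. Russo. Adaptive experimentation in the presence of exogenous nonstationary variation. arXiv:2202.09036, 2022.
- W. Ren, X. Zhou, J. Liu and N. Shroff. Multi-armed bandits with local differential privacy. arXiv:2007.03121, 2020.
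- A. Resler and Y. Mansour. Adversarial online learning with noise. *ICML*, 2019.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Proof for Theorem 1

### A.1 Lower bounds

For Bernoulli rewards we may assume the linear mechanism (Kairouz et al., 2016). To see this, let $Q_0,Q_1$ be the output laws of an $\epsilon$-LDP mechanism on inputs $0,1$. Then $(e^\epsilon Q_y-Q_{1-y})/(e^\epsilon-1)$ is a probability law. By drawing from it when the linear mechanism reports $y$, the agent reproduces the given mechanism.

Write $d$ for the Bernoulli KL divergence. Suppose an arm has mean $\mu$ in one instance and $\mu'$ in another. A pull of this arm in round $t$ contributes
$$d\big(p_t(\mu),p_t(\mu')\big)=(1+o(1))\,w_t^2(\mu-\mu')^2/2\tag{2}$$
to the divergence between the transcripts.

**Part (a).** Take a Bernoulli instance, and let $\Pr'$ refer to the instance with arms 1 and 2 exchanged. By (2), the divergence between the transcripts is at most a constant $D$. The Bretagnolle–Huber inequality gives $\Pr(I_t\ne1)+\Pr'(I_t=1)\ge e^{-D}/2$ for every $t$. Summing over $t$ proves (a).

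**Part (c).** Since $w_t$ is non-increasing, summation by parts gives the following. If $R(t)\le AH_t+B$ for all $t\le T$, then
$$\sum_i\Delta_iEv_i(T)\le A\sum_{t\le T}\frac{w_t^2}{V_t}+Bw_1^2.\tag{3}$$
Moreover, $\sum_{t\le T}w_t^2/V_t\sim\log V_T$. For a uniformly good policy we may take $A=O(V_T^\delta)$. Hence every suboptimal arm of every Bernoulli instance has $Ev_j(T)\le V_T^{o(1)}$.

Fix $i\ne1$, and let $E'$ refer to the instance in which $\mu_i$ is raised to $\mu'\in(\mu_1,1]$. For $Z=v_1(T)/V_T$ we have $EZ\to1$ and $E'Z\le V_T^{-1+o(1)}$. For any $[0,1]$-valued statistic $Z$, the divergence between the transcripts is at least $d(EZ,E'Z)\ge EZ\log(1/E'Z)-\log2$ (Garivier et al., 2019). Using (2) and letting $\mu'\downarrow\mu_1$, we obtain
$$\liminf_T\frac{Ev_i(T)}{\log V_T}\ge\frac2{\Delta_i^2}.$$
If $A>\limsup_T R(T)/H_T$, then (3) holds with a fixed $B$. Therefore $A\ge\sum_{i\ne1}2/\Delta_i$. ∎

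### A.2 Upper bound

Let $\bar v_j(t)=\sum_{s\le t}w_s^2\Pr(I_s=j\mid\text{past})$. By Hoeffding's lemma, $\exp(xv_j(\hat\mu_j-\mu_j)-x^2v_j/2)$ is a supermartingale for every real $x$. For $x>0$, so is $\exp(x(1-2x)\bar v_j-xv_j)$, because $w_t^2\le4$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Ville's inequality gives
$$\Pr\big(\exists t:\ v_j\ge v,\ |\hat\mu_j-\mu_j|\ge\eta\big)\le2e^{-\eta^2v/2},\tag{4}$$
$$\Pr\big(\exists t:\ v_j\le(1-2x)\bar v_j-y\big)\le e^{-xy}.\tag{5}$$
Every arm, including the leader, is played with probability at least $g_j/V_t$. So epoch $k$ adds at least $g_j(1-O(e^{-k}))$ to $\bar v_j$.

**Step 1: the leader of epoch $k$ is wrong with probability $o(e^{-k})$.** If test $k$ selects a wrong arm, some $j$ has $1\le v_j<e^k$ and $|\hat\mu_j-\mu_j|>\sqrt{2f_k/v_j}$. Cover $[1,e^k]$ by $O(k^2)$ intervals $[v,(1+1/k)v]$ and apply (4) to each. The total probability is $O(k^2e^{-f_k})=o(e^{-k})$.

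If test $k-1$ fails, every $\bar v_j$ is at least $(1-o(1))k^2$ at test $k$. Apply (5) with $x=1/4$ and $y=k^2/8$, and then (4). Outside an event of probability $e^{-\Omega(k^2)}$, all $v_j\ge k^2/4$ and all estimates are accurate to $\Delta_2/4$, so test $k$ passes.

A wrong leader requires that one of these two tests selects a wrong arm or that both fail. This proves Step 1.

**Step 2: $Eg_i\to2/\Delta_i^2$ for $i\ne1$.** Let $G_k$ be the event that, for all arms and at all times,

- $v_j\ge(1-2k^{-1/4})\bar v_j-k^{3/8}$, and
- $|\hat\mu_j-\mu_j|\le k^{-1/5}$ whenever $v_j\ge\sqrt k/2$.

By (4) and (5), $k^2\Pr(G_k^c)\to0$. Work on $G_k$ with $k$ large.

Since $g_j\ge1$ always, all $v_j\ge\sqrt k/2$ at every test $m\in[\sqrt k,k]$. So the estimates at these tests are accurate to $k^{-1/5}$. Whether test $m$ passes or fails, it sets $g_1=m^2$ and $g_i\ge2(1+0.9k^{-1/10})/\Delta_i^2$. At test $k$ we therefore have
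$$v_1\ge k^2/2,\qquad v_i\ge2k(1+0.8k^{-1/10})/\Delta_i^2.$$
The confidence radius is then $O(k^{-1/2})$ for arm 1 and at most $\Delta_i(1-k^{-1/10}/3)$ for arm $i$. So test $k$ selects arm 1 and sets $g_i=(2+o(1))/\Delta_i^2$. Off $G_k$ we use $g_i\le k^2$. This proves Step 2.

For $t$ in epoch $k$, the two steps give $\Pr(I_t=i)\le Eg_i/V_t+o(e^{-k})=(2/\Delta_i^2+o(1))/V_t$. Since $H_T\to\infty$, summing over $t$ proves (b). ∎

## Appendix B. Lemmas for Theorems 2 and 3

Put
$$\lambda_t=t^{-\alpha},\qquad a_i=\tfrac\epsilon2\left(\mu_i-\tfrac12\right),\qquad b=\frac{a_1}{1-\alpha}.$$
Then $q_i(t)=\frac12+(a_i+o(1))\lambda_t$ and $\rho_i=a_i/b$. With sums over the rounds $s\le t$ in which $I_s=i$, define
$$L_i(t)=\sum\lambda_s,\qquad u_i(t)=\frac{L_i(t)}{n_i(t)},\qquad m_i(t)=\frac1{n_i(t)}\sum\left(Y_s-\tfrac12\right).$$
Let $\vartheta_i(t)+\frac12$ be the posterior sample drawn after round $t$, so that $I_{t+1}=\arg\max_i\vartheta_i(t)$. Write $P_t$ for probability given the first $t$ rounds, and $\bar\Phi$ for the standard normal upper tail.

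Each $u_i$ is non-increasing, and
$$\lambda_t\le u_i(t)\le\frac{n_i(t)^{-\alpha}}{1-\alpha}.\tag{6}$$
The rounds not given to arm 1 have total $\lambda$-weight at most $(t-n_1)^{1-\alpha}/(1-\alpha)$. Hence $n_1(t)\ge(1-\eta)t$ implies
$$1-\eta^{1-\alpha}-o(1)\le(1-\alpha)\,u_1(t)/\lambda_t\le(1-\eta)^{-\alpha}.\tag{7}$$
We also use the potential
$$A_i(t)=n_i(t)\big(u_i(t)-\lambda_t\big),\qquad A_i(t+1)-A_i(t)=(\lambda_t-\lambda_{t+1})\,n_i(t).\tag{8}$$

**Lemma 1.** *Let $\vartheta+\frac12\sim\mathrm{Beta}(S+1,n-S+1)$ with $n\ge1$, and let $m=S/n-\frac12$.*

*(a) $\Pr(|\vartheta-m|\ge x)\le(n+1)e^{-2nx^2}$ for $x\ge0$, and $E(\vartheta-m)^2\le1/n$.*

*(b) As $n\to\infty$, $\Pr(\vartheta>x)\sim\bar\Phi(2\sqrt n(x-m))$, uniformly over $|x|\le n^{-1/3}$ and $m\ge-n^{-1/3}$.*

*Proof.* The density of $\vartheta$ is $f(y)=f(m)\exp(-n\,d(\frac12+m,\frac12+y))$, and $f(m)\le n+1$. Pinsker's inequality gives the tail bound. The variance is at most $1/(4n)$ and $|E\vartheta-m|\le1/(n+2)$, which gives the moment bound.

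In (b), both sides tend to one if $m\ge2n^{-1/3}$. Otherwise Stirling's formula gives $f(m)\sim\sqrt{2n/\pi}$, and Pinsker's inequality gives the upper estimate. For the lower estimate, note that on $[x,3n^{-1/3}]$ we have $n\,d=2n(y-m)^2+O(n^{-1/3})$. This interval carries a fraction $1-o(1)$ of the corresponding normal tail. ∎

**Lemma 2.** *Almost surely, for every arm $i$ and every $\eta>0$:*

*(a) $n_i(t)\to\infty$.*

*(b) For all large $t$,*
$$|m_i-a_iu_i|\le\eta u_i+2\sqrt{\frac{\log\log n_i}{n_i}},\qquad|\vartheta_i-a_iu_i|\le\eta u_i+2\sqrt{\frac{\log t}{n_i}}.$$

*(c) The times at which $|\vartheta_i-m_i|>\sqrt{(\log\log t)/n_i}$ have density zero.*

*Proof.* The sum of $q_i(s)-\frac12$ over the pulls of $i$ is within $\eta L_i+C_\eta$ of $a_iL_i$, for a deterministic $C_\eta$. The sum of $Y_s-q_i(s)$ over the first $n$ pulls is a martingale in $n$. By the maximal Azuma–Hoeffding inequality on dyadic blocks, its absolute value is eventually at most $1.5\sqrt{n\log\log n}$. This proves the first bound in (b) for every arm pulled infinitely often. By (6), such an arm has $m_i\to0$.

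Suppose arm $i$ is pulled finitely often. Its posterior is eventually fixed, and every other posterior is eventually fixed or concentrates at $1/2$. So $P_t(\vartheta_i>\frac14\ge\max_{j\ne i}\vartheta_j)$ stays bounded away from zero. This contradicts the conditional Borel–Cantelli lemma, and (a) follows.

Lemma 1(a) gives
$$P_t\Big(|\vartheta_i-m_i|>\sqrt{2(\log t)/n_i}\Big)\le(t+1)t^{-4}.\tag{9}$$
This is summable, which completes (b). The event in (c) has conditional probability at most $1/\log\log t$, so (c) follows from the martingale strong law. ∎

**Lemma 3.** *Almost surely, for every arm $i$:*

*(a) $\limsup_t\log n_i(t)/\log t\ge2\alpha$.*

*(b) If $a_i>0$, then $n_i(t)\ge t^{2\alpha}\sqrt{\log t}$ for all large $t$. Moreover, for every $\eta>0$, $\vartheta_i\ge(a_i-\eta)u_i$ outside a set of times of density zero.*

*Proof.* We first show that if
$$m_i\ge-3\sqrt{(\log\log n_i)/n_i}\quad\text{for all large }t,\tag{10}$$
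then $n_i(T)\ge T^{2\alpha}\sqrt{\log T}$ for all large $T$.

At most $T/4+N$ times $t\in[T/2,T)$ satisfy $n_{I_{t+1}}(t)<T/(4N)$. At each of the other times, (6) and Lemma 2(b) show that the event $D_t=\{\max_j\vartheta_j(t)\le C_0\lambda_t\}$ occurs, for a deterministic $C_0$. Independence of the samples gives
$$P_t(I_{t+1}=i)\ge P_t(\vartheta_i>C_0\lambda_t)\,P_t(D_t).$$
If $n_i(T)<T^{2\alpha}\sqrt{\log T}$, then (10) and Lemma 1(b) bound the first factor below by $e^{-O(\sqrt{\log T})}$.

For an adapted sequence of events, the number occurring by time $T$ almost surely differs from the sum of their conditional probabilities by $O(\sqrt{T\log T})$. Applying this to $D_t$ and to $\{I_{t+1}=i\}$ gives $n_i(T)\ge T^{1-o(1)}$. This is a contradiction, since $2\alpha<1$.

If $a_i>0$, then (10) follows from Lemma 2(b). The resulting bound on $n_i$, together with Lemma 2(b,c), gives (b).

For (a), suppose $n_i(t)\le t^\beta$ eventually, with $0<\beta<2\alpha$. For large $k$, the $k$-th pull then has weight $\lambda\le k^{-\alpha/\beta}$. Hence $L_i=o(\sqrt{n_i})$, so (10) holds. Its consequence contradicts $n_i(t)\le t^\beta$. ∎

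**Lemma 4.** *Consider a path on which all $n_j\to\infty$, and let $\kappa\in(0,1)$. Suppose that for every $\delta>0$ and all large $t$, each $i\ne1$ with $n_i(t)\ge\delta t$ satisfies $u_1(t)\le\kappa u_i(t)$. Then $n_1(t)/t\to1$.*

*Proof.* We have $\sum_jA_j(t)\sim\alpha t^{1-\alpha}/(1-\alpha)$. Let $y_t=A_1(t)/\sum_jA_j(t)$, which is eventually positive. By (8),
$$y_{t+1}=y_t+\chi_t\big(n_1(t)/t-y_t\big),\qquad\chi_t\sim(1-\alpha)/t.$$
If $u_1\le\kappa u_i$, then $u_1-\lambda_t\le\kappa(u_i-\lambda_t)$, that is, $n_i\le\kappa n_1A_i/A_1$. Summing over the arms gives
$$\frac{n_1(t)}t\ge(1-o(1))\,\frac{y_t}{y_t+\kappa(1-y_t)}.\tag{11}$$
So for each $\eta>0$ there is $c>0$ such that $y_{t+1}\ge(1+c/t)y_t$ whenever $t$ is large and $y_t\le1-\eta$. Since $\prod_t(1+c/t)=\infty$ and $y_{t+1}-y_t\to0$, we get $y_t\to1$. Now (11) gives the claim. ∎

## Appendix C. Proof for Theorem 2

Here $a_1>0$. We work on a path satisfying Lemmas 2 and 3.

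**Convergence.** Choose $\eta\in(0,a_1)$ so that $\kappa=(\max\{a_2,0\}+2\eta)/(a_1-\eta)<1$. By Lemma 3(b), the times $s$ with $\vartheta_1(s)<(a_1-\eta)u_1(s)$ have density zero. Call them exceptional.

Suppose $i\ne1$, $n_i(t)\ge\delta t$ and $t$ is large. Let $s<t$ be the last non-exceptional time with $I_{s+1}=i$. Then $n_i(s)=n_i(t)-o(t)$, so $u_i(s)\le(1+o(1))u_i(t)$. By Lemma 2(b),
$$(a_1-\eta)u_1(t)\le\vartheta_1(s)\le\vartheta_i(s)\le(\max\{a_2,0\}+2\eta)\,u_i(t).$$
Lemma 4 now gives $n_1(t)\sim t$. By (7) and Lemma 2(b),
$$\vartheta_1(t)=(b+o(1))\lambda_t.\tag{12}$$

**Upper bound.** Fix $\rho$ with $\max\{\rho_i,1/2\}<\rho<1$, and put $\gamma=\alpha\rho/(1-\rho)>\alpha$. Suppose $t$ is large, $I_{t+1}=i$ and $n_i(t)\ge t^{2\alpha}\log^2t$. Then $\vartheta_i=(a_i+o(1))u_i$, so (12) forces $u_i\ge\lambda_t/\rho$. Equivalently, $n_i\le\frac\rho{1-\rho}t^\alpha A_i$.

Since $t^\alpha A_i(t)$ is non-decreasing, considering the most recent pull of $i$ gives, for all large $t$,
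$$n_i(t)\le1+t^{2\alpha}\log^2t+\frac\rho{1-\rho}\,t^\alpha A_i(t).$$
By (8), $A_i(t+1)\le(1+\gamma/t)A_i(t)+t^{\alpha-1}\log^2t$. As $\gamma>\alpha$, this yields $A_i(t)=O(t^\gamma)$, and so $n_i(t)=O(t^{\alpha/(1-\rho)})$. Let $\rho\downarrow\max\{\rho_i,1/2\}$.

**Lower bound.** If $\rho_i\le1/2$, Lemma 3 gives both remaining assertions. Otherwise fix $\rho\in(1/2,\rho_i)$, and define $\gamma$ as above.

By Lemma 3(b) and $n_1(t)\sim t$, for every small $\eta>0$ and all large $t$ there is $s\in[(1-\eta)t,t]$ with $I_{s+1}=1$ and $\vartheta_i(s)\ge(a_i-\eta)u_i(s)$. By (12),
$$(a_i-\eta)u_i(t)\le(b+o(1))(1-\eta)^{-\alpha}\lambda_t.$$
Taking $\eta$ small gives $u_i(t)\le\lambda_t/\rho$, that is, $n_i(t)\ge\frac\rho{1-\rho}t^\alpha A_i(t)$, for all large $t$. By (8), $A_i(t+1)\ge(1+(\gamma-o(1))/t)A_i(t)$. Hence $n_i(t)\ge t^{\alpha/(1-\rho)-o(1)}$. Let $\rho\uparrow\rho_i$. ∎

## Appendix D. Proof for Theorem 3

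### D.1 Critical times

In part (a) we have $b<a_2<a_1<0$ and $a_2/b>1-\alpha$. Choose $\zeta>0$ so small that
$$b+3\zeta<a_2,\qquad\rho:=\frac{|a_2|-\zeta}{|b|+2\zeta}>1-\alpha,\qquad\kappa:=\frac{|a_1|+\zeta}{|a_2|-\zeta}<1.$$
Choose $\beta\in(\alpha,2\alpha)$ with $2\alpha+0.81(1-\beta)<1$, and put $h(t)=25\zeta^{-2}t^{2\alpha}\log t$. Call a time $t$ *critical* if

1. $n_1(t)\ge t/2$ and $|m_1(t)/\lambda_t-b|\le\zeta$;
2. $t^\beta\le n_2(t)\le h(t)$;
3. $P_t(I_{t+1}=2)\ge\alpha n_2(t)/(2t)$.

**Lemma 5.** *There are deterministic $c_0>0$ and $t_*$ such that $P_t(n_1(t^2)\le2t)\ge c_0$ at every critical time $t\ge t_*$.*

*Proof.* All estimates below are uniform over critical histories. Put
$$n=n_2(t),\qquad K=\lfloor t/\log t\rfloor,\qquad x=m_1(t)+5|b|\lambda_t/\log t.$$
Define $\bar z$ by $\bar\Phi(\bar z)=n/t$, so that $\bar z^2\sim2\log(t/n)\asymp\log t$. We use two facts about normal tails. First, $\bar\Phi(z+y)\le e^{-zy}\bar\Phi(z)$ for $y\ge0$. Second, $\bar\Phi(\bar z+C/\bar z)\asymp\bar\Phi(\bar z)$ for fixed $C$.

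Call a round in $(t,t^2]$ *low* if arm 1 is played with a sample $\vartheta_1\le x$.

**Step 1: the next pulls of arm 1 are low.** We have $q_1(s)\le1/2$ for $s\ge t$. By the maximal Azuma–Hoeffding inequality, the partial sums of $Y-\frac12$ over the next $K$ pulls of arm 1 stay below $\sqrt t$, except with probability $t^{-2}$. During these pulls, condition 1 then gives
$$m_1\le m_1(t)+4|b|\lambda_t/\log t+2/\sqrt t.$$
By (9), except with probability $O(t^{-2})$, we have $\vartheta_1(s)\le m_1(s)+\sqrt{8(\log t)/t}$ for all $s\in[t,t^2]$.

Since $\alpha<1/2$, with probability $1-O(t^{-2})$ each of the first $K$ pulls of arm 1 in $(t,t^2]$ is low. It therefore suffices to show that, with probability bounded away from zero, there are fewer than $K$ low rounds.

**Step 2: the initial position of arm 2.** Let $x^-=m_1(t)-\lambda_t/\log t$. Condition 3 and (9) give $P_t(\vartheta_2>x^-)\ge\alpha n/(3t)$. By Lemma 1(a) and condition 2, this forces $m_2(t)\ge-O(\sqrt{(\log t)/n})\ge-n^{-1/3}$.

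Lemma 1(b) now gives $2\sqrt n\,(x^--m_2(t))\le\bar z+O(1/\bar z)$. Also $\sqrt n\,(x-x^-)=O(1/\bar z)$ by condition 2. So for a constant $C_1$,
$$z_0:=2\sqrt n\,(x-m_2(t))\le\bar z+C_1/\bar z.$$

**Step 3: a coupling.** Let $q=\frac12+(b+3\zeta)\lambda_t$. Then $q_2(s)\ge q$ for all $s\ge t$, and $q-\frac12-x\ge\zeta\lambda_t$. If the $j$-th further pull of arm 2 occurs in round $s$, generate its report as $\mathbf 1\{U_j\le q_2(s)\}$, where the $U_j$ are independent and uniform on $[0,1]$.

Consider the posterior obtained when the first $j$ further reports are replaced by the smaller bits $\mathbf 1\{U_l\le q\}$. Let $m^{(j)}$ be its centered empirical mean, and let $\pi_j$ be its probability that $\vartheta_2>x$. For a fixed number of observations, the Beta posterior increases stochastically with the number of ones. So the true probability after $j$ further pulls is at least $\pi_j$. With $W_j=2\sum_{l\le j}(q-\mathbf 1\{U_l\le q\})$,
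$$z_j:=2\sqrt{n+j}\,(x-m^{(j)})\le\frac{z_0\sqrt n+W_j-2\zeta\lambda_tj}{\sqrt{n+j}}.\tag{13}$$

We now use the comparison argument of Agrawal and Goyal (2013). Condition on the whole sequence $U$ and on the past. Suppose arm 2 has had $j$ further pulls, and let $\omega$ be the probability that all samples other than $\vartheta_2$ are at most $x$. The next round is low with probability at most $(1-\pi_j)\omega$, and it pulls arm 2 with probability at least $\pi_j\omega$. Arm 2 is pulled at most once at each value of $j$. Hence
$$E[\text{number of low rounds}\mid U]\le\sum_{j=0}^{t^2}\left(\frac1{\pi_j}-1\right).\tag{14}$$

**Step 4: a favorable event.** Put $J=n/\bar z^2$, which tends to infinity. For constants $\sigma>0$ and $\Gamma>C_1$, let $G$ be the event that

- $W_j\le\sqrt J$ for $j\le\sigma J$;
- $W_j\le-\Gamma\sqrt J+j/(8\sqrt J)$ for $j>\sigma J$;
- $W_j\le\bar z\sqrt j/10$ for $j\le t^2$.

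The steps of $W$ are centered, lie in an interval of length 2, and have variance tending to 1. By Donsker's theorem, with probability bounded away from zero the first condition holds and $W_{\lfloor\sigma J\rfloor}\le-(\Gamma+4)\sqrt J$. Independently, by Ville's inequality, with probability at least $1-e^{-1}$ the next $l$ steps sum to at most $4\sqrt J+l/(8\sqrt J)$ for every $l$. Together these give the first two conditions.

By the maximal inequality on dyadic blocks, the third condition fails with probability $O(e^{-\bar z^2/400}\log t)=o(1)$. Thus $\Pr(G)\ge c(\sigma,\Gamma)>0$ for large $t$.

**Step 5: the sum (14) on $G$.** Let $M=t^{2\alpha}\log^2t$. For $j\le M$, (13) gives $z_j\le O(\sqrt{\log t})$. Since $t^\alpha\le n+j\le2M$ and $x=O(\lambda_t)$, Lemma 1(b) applies and gives $\pi_j\ge\bar\Phi(z_j)/2$. We split the sum into four ranges.

*Range $j\le\sigma J$.* Here $z_j\le\bar z+(C_1+1)/\bar z$, so $1/\pi_j\le C_2t/n$, with $C_2$ independent of $\sigma$ and $\Gamma$. The contribution is at most $2C_2\sigma t/\bar z^2$.

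*Range $\sigma J<j\le n$.* Using $\sqrt{n/(n+j)}\le1-j/(4n)$ in (13) gives $z_j\le\bar z-y$, where
$$y=\frac{\bar zj}{8n}+\frac{3(\Gamma-C_1)}{4\bar z}\le\frac{\bar z}2.$$
Therefore
$$\bar\Phi(z_j)\ge\frac nt\,e^{\bar zy/2}=\frac nt\exp\left(\frac j{16J}+\frac{3(\Gamma-C_1)}8\right).$$
The contribution is at most $32e^{-3(\Gamma-C_1)/8}\,t/\bar z^2$.

*Range $n<j\le M$.* Here $z_j\le(2^{-1/2}+0.1+o(1))\bar z\le0.9\bar z$. The contribution is at most $M(t/n)^{0.81+o(1)}$, which is $o(K)$ by the choice of $\beta$.

*Range $M<j\le t^2$.* Here $z_j\le\bar z-\zeta\log t$. Lemma 1(a) gives $1-\pi_j\le t^{-3}$, so the contribution is $o(1)$.

Since $t/\bar z^2=O(K)$, we can fix $\sigma$ small and $\Gamma$ large so that (14) is at most $K/2$ on $G$. By Markov's inequality, there are fewer than $K$ low rounds with probability at least $\Pr(G)/2$. Step 1 completes the proof. ∎

For each $T$, let $B_T=\{\exists s\ge T:\ n_1(s^2)\le2s\}$. Lemma 5 gives $P_t(B_T)\ge c_0$ at all large critical times, while Lévy's zero–one law gives $P_t(B_T)\to\mathbf 1_{B_T}$. Hence, almost surely,
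$$\text{infinitely many critical times}\ \Longrightarrow\ \liminf_tn_1(t)/t=0.\tag{15}$$

**Lemma 6.** *Almost surely, if $n_2(t)\le h(t)/4$ infinitely often, then conditions 2 and 3 hold together infinitely often.*

*Proof.* Let $\Pi(t)=\sum_{s<t}P_s(I_{s+1}=2)$. By Lévy's extension of the Borel–Cantelli lemma, $\Pi(t)\sim n_2(t)$. Suppose the conclusion fails, and let $t$ be large.

If $2t^\beta\le\Pi(t)\le h(t)/2$, then condition 2 holds, so condition 3 fails and $\Pi(t+1)\le(1+1/t)^\beta\,\Pi(t)$. If $\Pi(t)<2t^\beta$, then $\Pi(t+1)\le3(t+1)^\beta$.

Choose a large $t_0$ with $\Pi(t_0)\le h(t_0)/2$. Since $h(t)/t^\beta$ increases to infinity, induction gives $\Pi(t)/t^\beta\le h(t_0)/(2t_0^\beta)$ for all $t\ge t_0$. Thus $n_2(t)=O(t^\beta)$, which contradicts Lemma 3(a). ∎

### D.2 Proof of part (a)

By (7) and Lemma 2(b), there is a deterministic $\eta\in(0,1/2)$ such that, almost surely for all large $t$,
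$$n_1(t)\ge(1-\eta)t\ \Longrightarrow\ |m_1/\lambda_t-b|\le\zeta\ \text{ and }\ |\vartheta_1/\lambda_t-b|\le\zeta.\tag{16}$$
Lemma 2(b) also gives, for all large $t$,
$$n_j(t)\ge h(t)/4\ \Longrightarrow\ |\vartheta_j-a_ju_j|\le\zeta u_j.\tag{17}$$

Suppose that $n_1(t)\ge(1-\eta)t$ for all large $t$. There are two cases.

- If $n_2\le h/4$ infinitely often, then (16) and Lemma 6 give infinitely many critical times. By (15), this contradicts the supposition.
- Otherwise, (16) and (17) show that $\lambda_{t+1}\ge\rho u_2(t)$ whenever $t$ is large and $I_{t+1}=2$. Each such pull multiplies $L_2$ by at least $1+\rho/n_2$, so $L_2=\Omega(n_2^\rho)$. This contradicts (6), because $\rho>1-\alpha$.

Hence $n_1(t)<(1-\eta)t$ infinitely often, and $\limsup_T\mathrm{Reg}(T)/T\ge\eta\Delta_2$.

Now let $N=2$, and suppose $\liminf_t n_1(t)/t>0$. For large $t$, condition 2 implies condition 1 by (16). So (15) and Lemma 6 force $n_2>h/4$ eventually, and (17) applies to both arms.

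If $u_2>\kappa u_1$ at a large time, then $\vartheta_2<\vartheta_1$ and arm 1 is played. This preserves the inequality $u_2>\kappa u_1$, so arm 2 is never played again, contrary to Lemma 2(a). Thus $u_2\le\kappa u_1$ eventually. Lemma 4 with the arms exchanged gives $n_2(t)/t\to1$, a contradiction. ∎

### D.3 Proof of part (b)

Here $a_2<b<0$. Fix $0<\eta<(b-a_2)/5$ and a large $T_0$. With positive probability, the first $T_0$ rounds all play arm 1 and $|\sum_{s\le T_0}(Y_s-q_1(s))|\le1$. Condition on this event.

Apply (9) and the Azuma–Hoeffding inequality, with a union bound over $t\ge T_0$ and pull counts $n\le t$. If $T_0$ is large enough, then with probability at least $1/2$,
$$|\vartheta_j-a_ju_j|\le\eta u_j+4\sqrt{(\log t)/n_j}$$
for all $t\ge T_0$ and all $j$ with $n_j(t)\ge1$.

On this event we show by induction that $n_i(t)\le1+t^{2\alpha}\log^2t$ for all $i\ne1$ and $t\ge T_0$. This holds at $T_0$. If it holds at $t$, then $n_1(t)=(1-o(1))t$, so (6) gives $\vartheta_1\ge(b-3\eta)\lambda_t$. Any arm $i\ne1$ with $n_i(t)\ge t^{2\alpha}\log^2t$ has
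$$\vartheta_i\le(a_2+2\eta)\lambda_t<\vartheta_1,$$
so it is not played in round $t+1$. This completes the induction. Lemma 3(a) supplies the matching lower bound on the exponent. ∎
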